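# Bayesian Approximation at All Sample Sizes and Its Minimax Error Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Bayesian Approximation Theorem of Osoba, Mitaim, and Kosko controls one Bayesian update with a fuzzy prior and likelihood. We extend it to any number of updates with the same two approximators. The data are conditionally independent and identically distributed and the parameter space is totally bounded. The error is the data average of a weighted $L^1$ distance that dominates the Wasserstein distance. An example shows that no such extension holds for the supremum norm or for worst-case data. Suppose the prior has $L^1$ error at most $\epsilon$ and the likelihood has Kullback-Leibler error at most $\epsilon^2$. Then the posterior error at every sample size is at most a universal constant times $\epsilon\max_{n\le 1/\epsilon^2}\sqrt{n+1}\,R_n$. Here $R_n$ is the minimax risk of estimating the parameter from $n$ samples. The bound needs no smoothness and no lower bound on the evidence or the prior. Worst-case priors and approximators attain it up to a universal constant in every model with an atomless sample space. A bound that is at most logarithmically larger controls the whole data stream in probability. For continuous positive likelihoods on compact boxes it follows that fuzzy approximation works uniformly over priors and sample sizes if and only if the parameter is identifiable.**

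## I. Iterated Bayesian Inference with Fixed Approximators

Two fixed fuzzy systems can approximate an identifiable Bayesian model at all sample sizes at once. One system approximates the prior probability density function (pdf) $h(\theta)$. The other approximates the likelihood $g(x|\theta)$. Each new observation injects the likelihood error again. But each observation also narrows the posterior. We find the order of the net effect.

The starting point is the Bayesian Approximation Theorem (BAT) of Osoba, Mitaim, and Kosko [12]. It assumes continuous pdfs on compact sets and a positive evidence $q(x)=\int g(x|\theta)h(\theta)d\theta$. It concludes that uniform approximators $H$ and $G$ give a uniform approximator of the posterior pdf. The same authors later included hyperpriors [13]. The BAT applies to $n$ observations if we treat them as one vector. But the accuracy that it requires then depends on $n$.

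An example shows what an extension to all $n$ must give up. Let $H=h$ be uniform on $[-1,1]$. For $0\le x\le2\pi$ and $0<\eta<1$ let

$$g(x|\theta)=\frac{1+\frac12\cos(x-\theta)}{2\pi},\qquad G(x|\theta)=g(x|\theta+\eta).\tag{1}$$

Then $|G-g|\le\eta$. Yet two things go wrong for every such $\eta$.

*The posterior pdfs separate.* Doob's consistency theorem [19, Thm. 10.10] applies to both posteriors for almost every true value $\theta_0>-1+\eta$. The exact posterior concentrates at $\theta_0$ and its approximator concentrates at $\theta_0-\eta$. So their $L^1$ distance tends to 2.

*Some data separate even the posterior means.* Let every observation equal $\pi$. The exact posterior mean is 0 by symmetry. The approximate mean tends to 1 because $G(\pi|\theta)$ has its unique maximum at $\theta=1$.

So the extension must discount rare data and must account for how far probability mass moves. These two changes suffice. Theorem 1 shows that the expected Wasserstein error in (1) is $O(\eta)$ uniformly in $n$.

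The closest later work concerns posterior stability. Stuart [18] and Sprungk [17] prove local Lipschitz bounds for fixed data. Cvetković and Lie [1] give both upper and lower bounds. Wang and Gorodetsky [21] propagate approximation errors through sequential updates. The constants in these results depend on the evidence and so give no general control as $n$ grows. Owhadi, Scovel, and Sullivan [14] show how brittle Bayesian conditioning can be. Jewson, Smith, and Holmes [7] gain predictive stability by changing the update rule. Ohn [11] converts a given Wasserstein error and contraction radius into a regret bound. Contraction theorems for misspecified models [8], [16] locate the posterior for large $n$ under conditions on the prior. Donoho and Liu [4] relate minimax rates to the Hellinger modulus of a functional.

The theorems below instead compare the two posteriors at every sample size and for every prior. They show that minimax risk determines the worst-case error of Bayes' rule itself. We know of no earlier two-sided result of this kind.

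Section II defines the errors. Section III states the main theorem. Section IV treats the whole data stream. Section V returns to additive fuzzy systems. The Appendix contains the proofs.

## II. Posterior Error and Minimax Risk

### A. The Model and Its Approximators

The parameter set $\mathcal D$ and sample space $\mathcal X$ are standard Borel spaces. The likelihood $g(x|\theta)$ is a jointly measurable pdf with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. The priors $h$ and $H$ are pdfs with respect to some common measure $d\theta$. So they may be discrete.

Let $\Theta\sim h$. Let $X_1,X_2,\ldots$ be independent with pdf $g(\cdot|\Theta)$ given $\Theta$. The symbols $\mathbb P$ and $E$ refer to this model. The posterior and its approximator are the pdfs

$$f_n(\theta)\propto h(\theta)\prod_{i=1}^n g(X_i|\theta),\qquad F_n(\theta)\propto H(\theta)\prod_{i=1}^n G(X_i|\theta).\tag{2}$$

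Set a posterior equal to its prior if its normalizer is zero or infinite.

A fuzzy system $G$ need not integrate to one. We assume only that $G\ge0$ is measurable and that $0<\sup_\theta\int G\,d\mu<\infty$. Define

$$\mathcal K(g,G)=\sup_\theta\int g\log\frac gG\,d\mu+\log\sup_\theta\int G\,d\mu.\tag{3}$$

Multiplying $G$ by a positive constant changes neither (2) nor (3). If $G$ is a pdf in $x$ then (3) is the largest Kullback-Leibler (KL) divergence between the two likelihoods. Call the pair $(H,G)$ *$\epsilon$-accurate* if

$$\|H-h\|_1\le\epsilon\qquad\text{and}\qquad\mathcal K(g,G)\le\epsilon^2.\tag{4}$$

Section V derives (4) from uniform approximation.

### B. The Posterior Error

Let $\rho$ be a jointly measurable and totally bounded pseudometric on $\mathcal D$ with diameter $D>0$. The posterior error is the weighted $L^1$ distance

$$\Delta_n=\Delta(f_n,F_n)=\inf_{a\in\mathcal D}\int\rho(\theta,a)\,|f_n(\theta)-F_n(\theta)|\,d\theta.\tag{5}$$

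Subtracting $\phi(a)$ shows that $|\int\phi\,(f_n-F_n)\,d\theta|\le\Delta_n$ for every 1-Lipschitz function $\phi$. So $\Delta_n$ dominates the Wasserstein distance $W_1$ (compare [20, Thm. 6.15]). It bounds at once the errors in the posterior probabilities of all fuzzy events with 1-Lipschitz set functions.

### C. The Minimax Modulus

The minimax risk of the exact model is

$$R_n=\inf_T\sup_\theta E_\theta\,\rho\big(T(X_1,\ldots,X_n),\theta\big).\tag{6}$$

The estimators $T$ take values in $\mathcal D$ and may be randomized. Then $D/2\le R_0\le D$. Define

$$\Omega(\epsilon)=\epsilon\max_{0\le n\le1/\epsilon^2}\sqrt{n+1}\;R_n.\tag{7}$$

This modulus depends only on $g$ and $\rho$. It obeys $\Omega(\lambda\epsilon)\le\lambda\Omega(\epsilon)$ for $\lambda\ge1$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## III. Approximation at All Sample Sizes

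The standard data-averaged bound comes from the KL chain rule and Pinsker's inequality. It gives $E\Delta_n\le D\epsilon\sqrt{2n}$ when $H=h$. This says nothing once $n$ is much larger than $1/\epsilon^2$. The main theorem removes the dependence on $n$.

**Theorem 1:** *Iterated Bayesian Approximation Theorem.* Let $0<\epsilon\le1$ in the setting of Section II.

(a) Every prior $h$ and every $\epsilon$-accurate pair $(H,G)$ satisfy

$$\sup_{n\ge0}E\Delta_n\le C\,\Omega(\epsilon).\tag{8}$$

(b) Suppose $\mu$ has no atoms. Then there are a finitely supported prior $h$ and an $\epsilon$-accurate pair of pdfs $(H,G)$ and a sample size $n\le1/\epsilon^2$ such that

$$E\Delta_n\ge c\,\Omega(\epsilon).\tag{9}$$

(c) Suppose also that $\rho(\theta,\theta')=|\psi(\theta)-\psi(\theta')|$ for a bounded real function $\psi$. Then we can choose the example in (b) so that

$$E\left|\int\psi f_n\,d\theta-\int\psi F_n\,d\theta\right|\ge c\,\Omega(\epsilon).\tag{10}$$

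Every function of the $n$ observations then misses the exact posterior mean of $\psi$ by at least $c\,\Omega(\epsilon)$ on average under one of the two models $(h,g)$ and $(H,G)$.

The lower bound holds for *each* model $g$. The last claim shows that no correction to Bayes' rule avoids it if the user knows only $H$ and $G$.

Let $\omega(\epsilon)$ denote the supremum of $E\Delta_n$ over all sample sizes and priors and $\epsilon$-accurate pairs. Write $\asymp$ for equality up to constant factors.

**Corollary 1.1:** Suppose $\mu$ has no atoms. Then $\omega(\epsilon)\asymp\Omega(\epsilon)$. So $\omega(\epsilon)\to0$ as $\epsilon\to0$ if and only if $R_n\to0$. If $R_n\asymp(n+1)^{-\gamma}$ with $\gamma>0$ then $\omega(\epsilon)\asymp\epsilon^{\min(2\gamma,1)}$.

TABLE I
WORST-CASE POSTERIOR ERROR OVER ALL SAMPLE SIZES

| Model | Distance $\rho$ | Order of $R_n$ | Order of $\omega(\epsilon)$ |
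|---|---|---|---|
| Binomial, Poisson, or normal mean in a compact interval | Euclidean | $n^{-1/2}$ | $\epsilon$ |
| $N(\theta^k,1)$ with $0\le\theta\le1$ and $k\ge1$ | Euclidean | $n^{-1/(2k)}$ | $\epsilon^{1/k}$ |
| Unknown 1-Lipschitz pdf on $[0,1]$ | $L^1$ | $n^{-1/3}$ | $\epsilon^{2/3}$ |

The first two risks follow from the sample mean and a two-point test. The third is classical [2]. The first row includes discrete data because a prior error alone gives $\omega(\epsilon)\ge\epsilon D/4$ in any model. The third row shows that the law does not just invert the map from parameters to likelihoods. That map is an $L^1$ isometry there. Yet the error (5) has order $\epsilon^{2/3}$.

The upper bound rests on one estimator that works under both $g$ and $G$. Both posteriors concentrate around it. Their spread falls like $1/\sqrt n$ while their Hellinger distance grows like $\epsilon\sqrt n$. Both bounds level off near $n=1/\epsilon^2$. The estimator uses the block-majority method of Nemirovsky and Yudin [10] in its metric form [6]. It combines confidence levels by intersection as in [3]. The step from Hellinger distance to moments is standard [18]. The lower bound hides a nearly independent coin flip in each observation and lets $G$ treat that coin as evidence.

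## IV. Approximation Along the Whole Data Stream

A user may look at the data to decide when to stop. The next theorem covers that case. Let $N=\lfloor1/\epsilon^2\rfloor$ and $J=\lceil\log_2N\rceil$. Define

$$\Omega^*(\epsilon)=\epsilon\sum_{j=0}^{J}\ \max_{0\le n\le\min(2^j,N)}\sqrt{n+1}\;R_n.\tag{11}$$

Then $\Omega\le\Omega^*\le(J+1)\Omega$.

**Theorem 2:** Let $0<\epsilon\le1$ and let $(H,G)$ be $\epsilon$-accurate. Then $E\Delta_\tau\le C\Omega^*(\epsilon)$ for every bounded stopping time $\tau$ of the data. So for all $t>0$

$$\mathbb P\Big(\sup_{n\ge0}\Delta_n>t\Big)\le\frac{C\,\Omega^*(\epsilon)}{t}.\tag{12}$$

**Corollary 2.1:** If $R_n\to0$ then $\Omega^*(\epsilon)\to0$ as $\epsilon\to0$. If $R_n\asymp(n+1)^{-\gamma}$ with $0<\gamma<1/2$ then $\Omega^*(\epsilon)\asymp\Omega(\epsilon)\asymp\epsilon^{2\gamma}$.

So at these slower rates control of the whole stream costs only a constant factor.

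## V. Doubly Fuzzy Inference at All Sample Sizes

A standard additive model (SAM) fuzzy system outputs a convex sum $\sum_jp_jc_j$ of its then-part centroids $c_j$. SAMs uniformly approximate every continuous function on a compact set [9]. Call the SAMs $H$ and $G$ *$\eta$-upper approximators* if

$$h\le H\le h+\eta\qquad\text{and}\qquad g\le G\le g+\eta.\tag{13}$$

Any two SAMs with uniform error $\eta/2$ satisfy (13) after we add $\eta/2$ to each centroid. This needs no new rules. It stops a spurious zero of $G$ from eliminating the true parameter. The scale of $H$ cancels in (2).

**Theorem 3:** Let $\mathcal D\subset\mathbb R^d$ and $\mathcal X\subset\mathbb R^p$ be compact boxes with nonempty interiors and Lebesgue measure. Let $\rho$ be Euclidean distance. Let $g$ be continuous and let $0<\eta\le1$. The positive constants $c'$ and $C'$ below depend only on $g$ and the boxes.

(a) Every continuous prior and all $\eta$-upper approximators satisfy $\sup_nE\Delta_n\le C'\Omega(\sqrt\eta)$.

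(b) Suppose $g>0$ and use $G/\int G\,dx$ in place of $G$ in (2). Then the bound improves to $C'\Omega(\eta)$. This order is sharp: for some continuous prior and $\eta$-upper SAM approximators and $n$ the expected distance between the two posterior means is at least $c'\Omega(\eta)$.

(c) The modulus $\Omega(\epsilon)$ tends to zero with $\epsilon$ if and only if distinct parameters give distinct likelihoods. The same holds for $\Omega^*(\epsilon)$.

So identifiability is the one extra hypothesis that the BAT needs on such boxes to hold at all sample sizes in the sense of (8). It is also necessary when $g>0$. The rule bases of $H$ and $G$ need not grow with the sample size.

## VI. Conclusion

A fixed likelihood error need not build up without limit in the posterior. Its worst effect over all sample sizes is at most of order $\Omega(\epsilon)$. This order is exact for every model with an atomless sample space. The result complements the supremum-norm BAT for one update. Example (1) shows that the supremum-norm form cannot hold uniformly in $n$.

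The theorems do not reduce the number of product rules in $F_n$ itself. They also leave two questions open. One is the exact order of the whole-stream error when $R_n\asymp n^{-1/2}$. The other is which metrics allow $W_1$ to replace $\Delta_n$ in the lower bound. We proved this only for real functionals and for the Euclidean setting of Theorem 3(b).

## Appendix: Proofs of Theorems

Three lemmas come first. A short restatement then precedes the proof of each theorem.

Scale $G$ so that $\sup_\theta\int G\,d\mu=1$. Adjoin to $\mathcal X$ a point $\partial$ of unit measure with $g(\partial|\theta)=0$ and $G(\partial|\theta)=1-\int_{\mathcal X}G\,d\mu$. Estimators and stopping rules read $\partial$ as some fixed point of $\mathcal X$. This leaves (2) unchanged. So in the upper bounds we may assume that $G$ is a pdf with $\mathrm{KL}(g(\cdot|\theta)\|G(\cdot|\theta))\le\epsilon^2$ for all $\theta$.

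We use three standard inequalities for pdfs $p$ and $p'$ and a bounded function $Y$:

$$\tfrac12\|p-p'\|_1^2\le\mathrm{KL}(p\|p'),\qquad\int(\sqrt p-\sqrt{p'})^2\le\min\{2,\mathrm{KL}(p\|p')\},\tag{14}$$

$$\int Yp\le\mathrm{KL}(p\|p')+\log\int e^Yp'.\tag{15}$$

The first is Pinsker's inequality and the last is the Donsker-Varadhan inequality.

Let $u_n$ be the infimum of the radii $u$ for which some $n$-sample estimator has $\mathbb P_\theta(\rho(T,\theta)>u)\le1/100$ for all $\theta$. Markov's inequality gives $u_n\le100R_n$. An estimator with no data and radius $u$ lies within $u$ of any two given points with positive probability. So $D/2\le u_0\le D$. Put

$$A_m=\max_{0\le n\le\min(m,N)}\sqrt{n+1}\;u_n,\qquad L=10^4.$$

**Lemma 1:** For each $n\ge1$ there is an $n$-sample estimator $T_n$ such that $Y_n=n\rho(T_n,\theta)^2/(8A_n^2)$ satisfies

$$E_\theta\,e^{Y_n}\le7e^{Ln\epsilon^2}\tag{16}$$

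for all $\theta$. This holds whether the samples come from $g(\cdot|\theta)$ or from $G(\cdot|\theta)$.

*Proof:* Let $k_0=\lceil Ln\epsilon^2\rceil$ and $t_k=A_n\sqrt{k/n}$. For each integer $k$ with $k_0\le k\le n$ form $k$ disjoint blocks of $b=\lfloor n/k\rfloor$ samples. Then $b\le1/(L\epsilon^2)$ and so $b\le\min(n,N)$. Thus $u_b\le A_n/\sqrt{b+1}<t_k$.

So some $b$-sample estimator lies at distance less than $t_k$ from $\theta$ with probability at least $99/100$ under $g$. Pinsker's inequality shows that this probability changes by at most $\sqrt{b\epsilon^2/2}\le1/100$ under $G$. Apply the estimator independently to each block.

Let $B_k$ be the set of points at distance less than $t_k$ from more than half of the $k$ estimates. This set is $\rho$-open. Its diameter is at most $2t_k$ because any two majorities overlap. Under either likelihood the probability that $\theta\notin B_k$ is at most $2^k50^{-k/2}\le e^{-k}$.

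Take the least $k\in\{k_0,\ldots,n\}$ for which $B_k\cap\cdots\cap B_n$ is nonempty. Let $T_n$ be the first point of a fixed countable dense set in this intersection. Let $T_n$ be a fixed point if there is no such $k$.

If $\theta\in B_k\cap\cdots\cap B_n$ for some $k_0\le k\le n$ then $T_n\in B_k$ and so $\rho(T_n,\theta)\le2t_k$. Hence

$$\Pr(Y_n>k/2)=\Pr(\rho(T_n,\theta)>2t_k)\le\sum_{l\ge k}e^{-l}\le2e^{-k}.$$

The same bound holds for $k>n$ because then $2t_k>2A_n\ge D$. So

$$E_\theta e^{Y_n}\le e^{k_0/2}+\sum_{k\ge k_0}2e^{-k}e^{(k+1)/2}\le e^{k_0/2}+5.1\le7e^{Ln\epsilon^2}.\qquad\text{Q.E.D.}$$

Jensen's inequality and (16) give $R_n\le CA_n/\sqrt n$ for $1\le n\le N$. Also $R_0\le2u_0$ and $u_n\le100R_n$. So with universal constants

$$A_m\asymp\max_{0\le n\le\min(m,N)}\sqrt{n+1}\,R_n\qquad\text{and}\qquad\epsilon A_N\asymp\Omega(\epsilon).\tag{17}$$

**Lemma 2:** Suppose $H=h$. Let $m\ge1$ and let $\tau$ be a stopping time with $m\le\tau\le2m$. Then $E\Delta_\tau\le C\epsilon A_m$.

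*Proof:* Let $\mathbb Q$ be the model with prior $h$ and likelihood $G$. Let $S$ consist of the stopped data and the independent random seed of $T_m$. The conditional pdf of $\Theta$ given $S$ is $f_\tau$ under $\mathbb P$ and $F_\tau$ under $\mathbb Q$. The two laws of $(\Theta,X_1,\ldots,X_{2m})$ have divergence at most $2m\epsilon^2$. Data processing and the chain rule give

$$\mathrm{KL}(\mathbb P_S\|\mathbb Q_S)+E\,\mathrm{KL}(f_\tau\|F_\tau)\le2m\epsilon^2.\tag{18}$$

So (14) gives

$$E\int(\sqrt{f_\tau}-\sqrt{F_\tau})^2d\theta\le2\min(1,m\epsilon^2).\tag{19}$$

The quantity $Y_m$ is a function of $\theta$ and $S$. Jensen's inequality and (16) give $E\int Y_mf_\tau\,d\theta\le2+Lm\epsilon^2$.

Now draw $S$ from $\mathbb P_S$ and then draw $\theta$ from $F_\tau$. The divergence of this joint law from the $\mathbb Q$-law of $(S,\Theta)$ is $\mathrm{KL}(\mathbb P_S\|\mathbb Q_S)$. So (15) and (16) and (18) give $E\int Y_mF_\tau\,d\theta\le2+(L+2)m\epsilon^2$. Thus

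$$E\int\rho(\theta,T_m)^2(f_\tau+F_\tau)\,d\theta\le CA_m^2\Big(\frac1m+\epsilon^2\Big).\tag{20}$$

Take $a=T_m$ in (5). Factor $|f_\tau-F_\tau|=|\sqrt{f_\tau}-\sqrt{F_\tau}|\,(\sqrt{f_\tau}+\sqrt{F_\tau})$. The Cauchy-Schwarz inequality with (19) and (20) gives

$$(E\Delta_\tau)^2\le CA_m^2\Big(\frac1m+\epsilon^2\Big)\min(1,m\epsilon^2)\le2CA_m^2\epsilon^2.\qquad\text{Q.E.D.}$$

**Lemma 3:** Let $f'_n$ and $E'$ denote the posterior and the expectation in the model $(H,g)$. Then every bounded stopping time satisfies $E\Delta_\tau\le E'\Delta(f'_\tau,F_\tau)+3D\epsilon$.

*Proof:* Let $q$ and $q'$ be the pdfs of the stopped data under $(h,g)$ and $(H,g)$. The joint pdfs $qf_\tau$ and $q'f'_\tau$ have $L^1$ distance $\|h-H\|_1\le\epsilon$. So $\|q-q'\|_1\le\epsilon$ and

$$E\|f_\tau-f'_\tau\|_1\le\|qf_\tau-q'f'_\tau\|_1+\|q'-q\|_1\le2\epsilon.$$

Definition (5) gives $\Delta_\tau\le\Delta(f'_\tau,F_\tau)+D\|f_\tau-f'_\tau\|_1$. The first term lies in $[0,2D]$. So its expectation changes by at most $D\epsilon$ when $q'$ replaces $q$. Q.E.D.

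**Theorem 1:** The error $E\Delta_n$ is always at most $C\Omega(\epsilon)$. It can reach $c\Omega(\epsilon)$ if $\mu$ has no atoms. So can the error of the posterior mean if $\rho$ comes from a real function $\psi$.

*Proof of (a):* Suppose first that $H=h$. Then $\Delta_0=0$. Lemma 2 with $\tau=m=n$ gives $E\Delta_n\le C\epsilon A_N$ for all $n\ge1$. Apply this to the model $(H,g)$ in the general case. Lemma 3 adds at most $3D\epsilon\le6\Omega(\epsilon)$. Then (17) gives (8).

*Proof of (b) and (c):* We work on the original space $\mathcal X$. Choose $n\le N$ with $\sqrt{n+1}\,u_n=A_N$.

Suppose $n=0$. Pick two points at distance at least $D/2$. Let $h$ give each mass $1/2$. Let $H$ give them masses $(1\pm\epsilon)/2$ and let $G=g$. Then $\Delta_0\ge\epsilon D/4\ge\epsilon A_N/4$. In case (c) the two prior means also differ by at least $\epsilon D/4$. All claims follow from (17). So assume $n\ge1$ and put $r=u_n/6>0$.

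*Step 1: A prior with a spread-out posterior.* For a finitely supported prior define the data-dependent number

$$\beta=1-\max\{f_n(B):\ B\subset\operatorname{supp}h,\ \operatorname{diam}B\le4r\}$$

where $f_n(B)$ is the posterior mass of $B$. We claim that some such prior has $E\beta>1/100$.

Suppose not. Fix a finite $r$-net of $\mathcal D$. For each prior choose a net point within $r$ of a point of the maximizing set $B$. This estimator errs by more than $5r$ with Bayes probability at most $E\beta\le1/100$.

The randomized net-valued estimators form a convex weak-* compact subset of a finite power of $L^\infty(\mu^n)$. The Bayes error probability is affine and continuous in the estimator. It is affine in the prior. Fan's minimax theorem [5] allows us to exchange the minimum and the supremum for such a function on the product of a compact convex set and a convex set. So one estimator has error probability at most $1/100$ at every $\theta$. Then $u_n\le5r$ and this contradicts $u_n=6r$.

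Fix such a prior $h$ with support $\{\theta_1,\ldots,\theta_M\}$. Take $H=h$.

*Step 2: A hidden coin.* Fix a strictly positive pdf $p$ on $\mathcal X$ and an increasing sequence of finite partitions that generates the Borel sets. Lyapunov's theorem says that a finite-dimensional atomless vector measure has convex range [15, Thm. 5.5]. So we can halve each cell of the $k$th partition simultaneously for $p$ and all the pdfs $g(\cdot|\theta_j)$. Let $U_k$ equal $+1$ on one half of each cell and $-1$ on the other. Then

$$\int U_k\,g(\cdot|\theta_j)\,d\mu=0\quad\text{and}\quad\lim_{k\to\infty}\int U_k\,\phi\,d\mu=0\ \text{ for all }\phi\in L^1(\mu).\tag{21}$$

The limit holds when $\phi/p$ is constant on the cells of one partition. Such $\phi$ are dense in $L^1(\mu)$.

Let $\delta=\epsilon/2$. Let $s$ take values in $\{0,1\}$ and vanish off the support of $h$. Define

$$G(x|\theta)=g(x|\theta)\big(1+\delta s(\theta)U_k(x)\big).\tag{22}$$

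This is a pdf with $\mathcal K(g,G)\le-\frac12\log(1-\delta^2)\le\epsilon^2$.

Put $w=\prod_{i=1}^n(1+\delta U_k(X_i))$ and $\bar s=\int sf_n\,d\theta$ and $z=1+(w-1)\bar s$. Then $z$ is the ratio of the approximate evidence to the exact evidence and

$$F_n-f_n=\frac{w-1}{z}\,(s-\bar s)f_n.$$

Let $\kappa=\max(1-w,0)$. Note that $z\le1$ when $w\le1$. So

$$\min(1,z)\,\Delta_n\ge\kappa b_1\quad\text{where}\quad b_1=\inf_a\int\rho(\theta,a)|s-\bar s|f_n\,d\theta,\tag{23}$$

$$\min(1,z)\left|\int\psi(F_n-f_n)\,d\theta\right|\ge\kappa b_2\quad\text{where}\quad b_2=\left|\int\psi\,(s-\bar s)f_n\,d\theta\right|.\tag{24}$$

The functions $b_1$ and $b_2$ are bounded and do not depend on $k$.

*Step 3: The effect of the coin.* Write $\kappa$ as a multilinear polynomial in the signs $U_k(X_i)$. Its constant term is its mean $\bar\kappa$ under independent fair signs. The integral of each other monomial against a fixed function in $L^1(\mu^n)$ tends to zero. This follows from (21) because finite sums of product functions are dense. So

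$$\lim_{k\to\infty}E[\kappa b_i]=\bar\kappa\,Eb_i\qquad(i=1,2).\tag{25}$$

Now take independent fair signs with sum $\Sigma$ and put $t=1/\sqrt n$. Then $Ew=1$ and $E\sin(t\Sigma)=0$. So

$$2\bar\kappa=E|w-1|\ge E[w\sin(t\Sigma)]=\operatorname{Im}(\cos t+\mathrm i\,\delta\sin t)^n.$$

This complex number has modulus at least $\cos^nt\ge(1-\frac1{2n})^n\ge\frac12$. Its argument $n\arctan(\delta\tan t)$ lies between $\frac\pi4\delta\sqrt n$ and $2\delta\sqrt n\le1$. The sine of the argument is thus at least $\delta\sqrt n/2$. Hence

$$\bar\kappa\ge\delta\sqrt n/8.\tag{26}$$

*Step 4: The choice of $s$ for (b).* Let the values $s(\theta_j)$ be independent fair bits. We have $|s-\bar s|\ge\bar s(1-\bar s)$. A ball of radius $2r$ has posterior mass at most $1-\beta$. So $b_1\ge2r\beta\,\bar s(1-\bar s)$. Each point also has posterior mass at most $1-\beta$. Averaging over the bits gives

$$E_s[\bar s(1-\bar s)]=\frac14\Big(1-\sum_jf_n(\{\theta_j\})^2\Big)\ge\frac\beta4.$$

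So some fixed $s$ has $Eb_1\ge rE\beta^2/2\ge cr$.

*Step 5: The choice of $s$ for (c).* Split the support into the cells $I_l=\{\theta_j:lr\le\psi(\theta_j)<(l+1)r\}$. Let $s$ equal an independent fair bit on each cell. Let $\bar\psi=\int\psi f_n\,d\theta$ and $l_0=\lfloor\bar\psi/r\rfloor$. Put $v_l=\int_{I_l}(\psi-\bar\psi)f_n\,d\theta$.

The three cells with $|l-l_0|\le1$ together have mass at most $1-\beta$. On any other cell $\psi-\bar\psi$ has constant sign and size at least $(|l-l_0|-1)r$. So the Cauchy-Schwarz inequality gives

$$r\beta\le\sum_{|l-l_0|\ge2}\frac{|v_l|}{|l-l_0|-1}\le\frac\pi{\sqrt3}\Big(\sum_lv_l^2\Big)^{1/2}.$$

The $v_l$ sum to zero. So $b_2=\frac12|\sum_l\sigma_lv_l|$ for independent fair signs $\sigma_l$. Khintchine's inequality $E|\sum\sigma_lv_l|\ge(\sum v_l^2/3)^{1/2}$ gives $E_sb_2\ge r\beta/(2\pi)$. So some fixed $s$ has $Eb_2\ge cr$.

*Step 6: Conclusion.* Fix $s$ from Step 4 or Step 5 and take $k$ large. Then (25) and (26) show that the left side of (23) or (24) has mean at least $c\epsilon\sqrt n\,u_n$. This is at least $c\Omega(\epsilon)$ by (17). So (9) and (10) hold.

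Finally let $q_n$ be the exact evidence and let $\hat\psi$ be any function of the data. The data have pdf $zq_n$ under $(H,G)$. The triangle inequality shows that the two expected errors of $\hat\psi$ sum to at least

$$\int\min(q_n,zq_n)\left|\int\psi(F_n-f_n)\,d\theta\right|d\mu^n.$$

This is the mean of the left side of (24). Q.E.D.

**Corollary 1.1:** For atomless $\mu$ the worst-case error vanishes exactly when $R_n\to0$ and has the stated power law.

*Proof:* Theorem 1 gives $\omega\asymp\Omega$. The risks $R_n$ are nonincreasing and $\Omega(\epsilon)\ge\epsilon\sqrt{N+1}\,R_N\ge R_N$. So $\Omega\to0$ implies $R_n\to0$. Conversely $R_n\to0$ gives $\max_{n\le N}\sqrt{n+1}\,R_n=o(\sqrt N)$. The power law follows by substitution in (7). Q.E.D.

**Theorem 2:** Every bounded stopping time satisfies $E\Delta_\tau\le C\Omega^*(\epsilon)$ and so (12) holds.

*Proof:* Lemma 3 lets us assume $H=h$. We first show that

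$$E\Delta_\tau\le C\epsilon A_N\qquad\text{if }\tau\ge N.\tag{27}$$

Let $m_j=2^jN$ for $j\ge0$. Let $m$ be the largest $m_j\le\tau$. Put $W=Y_m-(L+1)m\epsilon^2$. We have $N\epsilon^2\ge1/2$. Summing (16) over the possible values of $m$ shows that the mean of $e^W$ under both $\mathbb P$ and $\mathbb Q$ is at most

$$7\sum_{j\ge0}e^{-m_j\epsilon^2}\le7\sum_{j\ge0}e^{-2^{j-1}}\le8.$$

Let $q_\tau$ and $Q_\tau$ be the exact and approximate evidences. Define

$$V_1=\int e^Wf_\tau\,d\theta,\qquad V_2=\frac{Q_\tau}{q_\tau}\int e^WF_\tau\,d\theta,\qquad V_3=\frac{F_\tau(\Theta)}{f_\tau(\Theta)}.$$

Then $EV_1\le8$ and $EV_2\le E_{\mathbb Q}e^W\le8$ and $EV_3\le1$. So their sum $V$ has $EV\le17$.

Let $Z_n=\sum_{i\le n}\log[g(X_i|\Theta)/G(X_i|\Theta)]$. Bayes' rule gives $q_\tau/Q_\tau=e^{Z_\tau}V_3$. So Jensen's inequality gives

$$\int W(f_\tau+F_\tau)\,d\theta\le\log V_1+\log V_2+\log V_3+Z_\tau\le V+Z_\tau.$$

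Put $Z^*=\sup_{n\ge N}Z_n^+/n$. Use $m>\tau/2$ and $1/m\le2\epsilon^2$ and $A_m=A_N$ to get

$$\Delta_\tau^2\le2\int\rho(\theta,T_m)^2(f_\tau+F_\tau)\,d\theta\le CA_N^2\big(\epsilon^2(1+V)+Z^*\big).\tag{28}$$

We have $EZ_N\le N\epsilon^2\le1$ and $EZ_N^-\le Ee^{-Z_N}\le1$. So $EZ_N^+\le2$. The sample means $Z_n/n$ form a reverse martingale given $\Theta$. Doob's maximal inequality gives

$$\mathbb P(Z^*>t)\le\frac{EZ_N^+}{Nt}\le\frac{4\epsilon^2}{t}.$$

So $E\sqrt{Z^*}\le\int_0^\infty\min(1,4\epsilon^2/y^2)\,dy=4\epsilon$. Taking square roots and then expectations in (28) proves (27).

Now let $\tau$ be any bounded stopping time. Put $\tau_j=\min(\max(\tau,2^j),2^{j+1})$. Since $\Delta_0=0$ we have

$$\Delta_\tau\le\sum_{j=0}^{J-1}\Delta_{\tau_j}+\Delta_{\max(\tau,N)}.$$

Lemma 2 and (27) and (17) give $E\Delta_\tau\le C\epsilon\sum_{j=0}^JA_{2^j}\le C\Omega^*(\epsilon)$.

Return to a general $H$. Stop at the first $n$ with $\Delta_n>t$ or at a fixed time $n_0$ if that comes sooner. Markov's inequality gives $\mathbb P(\max_{n\le n_0}\Delta_n>t)\le C\Omega^*(\epsilon)/t$. Let $n_0\to\infty$. Q.E.D.

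**Corollary 2.1:** The modulus $\Omega^*$ vanishes when $R_n\to0$ and has the order of $\Omega$ for power laws with $0<\gamma<1/2$.

*Proof:* We have $2^{J/2}\le\sqrt2/\epsilon$. If $R_n\to0$ then the $j$th term of (11) is $o(2^{j/2})$ and so the sum is $o(1/\epsilon)$. In the power-law case the $j$th term is $O(2^{j(1/2-\gamma)})$. The geometric sum is then $O(\epsilon^{2\gamma-1})$. The matching lower bound is $\Omega^*\ge\Omega$. Q.E.D.

**Theorem 3:** On compact boxes $\eta$-upper approximators give error at most $C'\Omega(\sqrt\eta)$. Normalizing gives the sharp order $\Omega(\eta)$ if $g>0$. These bounds vanish with $\eta$ exactly for identifiable models.

*Proof of (a):* Write $|\cdot|$ for volume. After we normalize $H$ the inequalities (13) give

$$\|H-h\|_1\le2\eta|\mathcal D|\qquad\text{and}\qquad\mathcal K(g,G)\le\log(1+\eta|\mathcal X|)\le\eta|\mathcal X|.$$

So the pair is $\lambda\sqrt\eta$-accurate for some $\lambda\ge1$ that depends only on the volumes. The bound (8) also holds for $\epsilon>1$ because $\Delta_n\le2D\le4R_0$. Now use $\Omega(\lambda\sqrt\eta)\le\lambda\Omega(\sqrt\eta)$.

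*Proof of (b):* Put $y=(G-g)/g\ge0$. The divergence of $g$ from the normalized approximator is

$$\int g\log\frac gG\,dx+\log\int G\,dx\le\int g\,[y-\log(1+y)]\,dx\le\frac{\eta^2|\mathcal X|}{2\min g}.$$

So the pair is $C'\eta$-accurate and the upper bound follows as in (a).

For the lower bound note that $R_n$ is at most the sum of the risks of the $d$ coordinates. So some coordinate $\psi$ has modulus at least $\Omega(\epsilon)/d$. Choose $\epsilon=\eta/(1+4\max g)$. Apply the proof of Theorem 1(c) to $\psi$.

If that proof selects $n=0$ then $\Omega(\eta)\le C'\eta$. A linear tilt of the uniform prior by order $\eta$ moves its mean by order $\eta$. We can place the tilted function strictly between $h$ and $h+\eta$ and approximate it with a SAM. This settles that case.

Otherwise the proof gives $n$ and $h$ and $s$ and $U=U_k$ with an expected error of the mean of at least $c'\Omega(\eta)$. Extend $s$ from the support of $h$ to a continuous map into $[0,1]$. The function

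$$G'=(1+2\delta)\,g\,(1+\delta sU)$$

lies strictly between $g$ and $g+\eta$ whenever $|U|\le1$. Its normalization equals (22) on the support of $h$. Make three replacements in turn:

1. Replace $U$ with continuous functions that are bounded by 1 and converge to it almost everywhere.
2. Replace $h=H$ with positive continuous pdfs that converge weakly to it.
3. Replace $H$ and $G'$ with SAMs that satisfy (13) and converge uniformly to them.

The sample size is fixed and all likelihoods stay bounded above and away from zero. So in each step the evidence and both posterior means converge boundedly for almost all data. The expected error thus converges in each step. We can stop each step so that half of the lower bound remains at the end.

*Proof of (c):* Suppose $\theta\ne\theta'$ give the same likelihood. Then $R_n\ge\rho(\theta,\theta')/2$ for all $n$. So $\Omega^*\ge\Omega\ge\rho(\theta,\theta')/2$.

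Suppose instead that the parameter is identifiable. List the rational boxes $O_1,O_2,\ldots$ in $\mathbb R^p$. The map $\nu(\theta)=(2^{-k}\mathbb P_\theta(X_1\in O_k))_{k\ge1}$ is continuous and one-to-one from $\mathcal D$ into $\ell^2$. Its inverse is uniformly continuous because $\mathcal D$ is compact. Its empirical version $\hat\nu$ has $E_\theta\|\hat\nu-\nu(\theta)\|^2\le1/n$. Let $T$ minimize $\|\nu(T)-\hat\nu\|$ to within $1/n$ over a countable dense subset of $\mathcal D$. Then

$$\|\nu(T)-\nu(\theta)\|\le2\|\hat\nu-\nu(\theta)\|+1/n.$$

So $T\to\theta$ in probability uniformly in $\theta$ and hence $R_n\to0$. Corollary 2.1 gives $\Omega\le\Omega^*\to0$. Q.E.D.
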